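# Learning with a Few Units: The Sharp Failure Probability of Best Arm Identification under Random Consumption

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification with Resource Constraints (BAIwRC), each arm pull uses a random amount of a limited resource. Li and Cheung (2026) show that their exponential guarantee for deterministic consumption fails for Bernoulli consumption with small means. Their bounds leave open the polynomial order of the failure probability in this regime. We determine both its order and its leading constant.

Let $K$ be the number of arms, $C$ a fixed integer capacity, and $H\le 1/K$ a bound on Li and Cheung's complexity term for the mean consumptions. As $K\to\infty$, the minimax failure probability is
$$(\kappa_C+o(1))\,(H\ln^2K)^C,\qquad\text{where}\qquad 1+\sum_{C\ge1}\kappa_Cx^{2C}=\sec^2x .$$
One algorithm attains this value without knowing $H$, under arbitrary correlation between reward and consumption. The second logarithm is the price of unknown consumption: if the means are known, $\ln^2K$ drops to $O(\ln K\ln\ln K)$. We also find the minimax failure probability, up to a factor $1+o(1)$, for unbounded consumption with any number of resources and any capacities.

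## 1 Introduction

Best arm identification (BAI) asks an agent to find the alternative with the highest mean reward from noisy trials. In the BAIwRC model of Li and Cheung (2024, 2026), trials draw on limited resources, in amounts that are random, unknown and different across arms. With deterministic consumption of one resource, their failure probability is roughly $\exp(-\Omega(C/(H\ln K)))$. Here $C$ is the capacity, and $H$ combines the reward gaps with the mean consumptions.

Randomness matters most when a resource is consumed rarely but in large pieces.

- *Destructive testing.* A test occasionally destroys one of a few prototypes, and some designs do so more often than others.
- *Safety limits.* A study must close after a small number of severe incidents.
- *Simulation.* Most runs are short, but one runaway job can exhaust the time allowance.

Li and Cheung (2026) study this regime in their Figure 1 and Theorem 3, using Bernoulli consumption with means tending to zero. They conclude that the mean consumptions alone cannot support the exponential guarantee. What is the best guarantee that the means can support? We answer this question at the level of the probability itself, rather than its logarithm.

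### 1.1 Main Contributions

First, we prove that every strategy fails with probability at least $(\kappa_C-o(1))(H\ln^2K)^C$ on some Bernoulli instance of complexity at most $H\le1/K$. The constants $\kappa_C=1,\frac23,\frac{17}{45},\frac{62}{315},\dots$ are tangent numbers divided by $(2C)!$. They arise from a branching effect: each consumed unit forces further exploration, which can consume further units.

Second, we design the algorithm UCB with Strike Surcharges (UCB-SS), which matches the lower bound including its constant. For comparison, fix the rewards and multiply all Bernoulli means by $c\to0$. The upper bound of Li and Cheung (2026) decays like $c^{a+o(1)}$ with $a\le C/(16K\lceil\log_2K\rceil)$. Their lower bound only excludes decay faster than every power of $c$. Our bounds identify the power as $C$ and give the minimax coefficient.

Third, we remove the boundedness assumption on consumption. With $L$ resources and capacity-to-complexity ratio $\gamma\ge KL$, the minimax failure probability is $(1+o(1))L\ln^2K/\gamma$.

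Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 present the algorithm and its guarantee. Section 6 contains the lower bounds. Complete proofs are in the appendices.

## 2 Literature Review

The closest works are Li and Cheung (2024, 2026), which introduce BAIwRC, the complexity term used here, and the algorithm SH-RR. Nouli et al. (2026) remove a factor $K$ from the prefactor for a variant of SH-RR, with the same exponent. SH-RR divides the capacity among $\lceil\log_2K\rceil$ phases and makes no pull in its first phase when $C<\lceil\log_2K\rceil$. Our regime therefore needs a different algorithm.

With unit costs, Audibert et al. (2010) and Karnin et al. (2013) obtain exponents with one factor $\ln K$ in the denominator. Carpentier and Locatelli (2016) show that this factor is necessary; see also Goldberger (2026). Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones up to logarithmic factors. These works control exponents or sample complexities. Random costs also appear in fixed-confidence BAI (Kanarios et al., 2024) and in regret minimization (Cayci et al., 2020). We know of no earlier result that determines a minimax failure probability for BAIwRC up to $1+o(1)$.

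Several of our tools are borrowed. Indices with confidence level $\ln(T/n)$ go back to Lai (1987) and Audibert and Bubeck (2009). Lattimore (2018) lets this level depend on the other arms' pull counts, and Jamieson et al. (2014) use an optimistic index for BAI. Our change of measure on rewards is that of Lai and Robbins (1985). The new ingredients are the dependence of the confidence level on where consumption occurred, and a lower bound showing that this dependence is forced.

**Notation.** Write $[K]=\{1,\dots,K\}$, $\lambda=\ln K$, $x_+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$. Throughout, $C$ is fixed and $K$ is sufficiently large in terms of $C$. Asymptotic notation refers to $K\to\infty$. It may depend on $C$, but is uniform over instances and strategies.

## 3 Problem Formulation

Until Section 6.2 there is one resource. A pull of arm $k\in[K]$ returns a fresh copy of $(R_k,D_k)$. The reward $R_k$ has mean $r_k\in[0,1]$, and $R_k-r_k$ is 1-sub-Gaussian. The consumption $D_k\ge0$ has mean $d_k\in(0,\infty)$. The two may be arbitrarily correlated, and their law is unknown. An instance is *Bernoulli* if every $D_k$ takes values in $\{0,1\}$.

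The best arm is unique. Except in the lower bound construction, we label the arms so that $r_1>r_2\ge\dots\ge r_K$. Put $\Delta_k=r_1-r_k$ for $k\ge2$, and $\Delta=\Delta_1=\Delta_2$. Let $S_k$ be the sum of the $k$ largest mean consumptions. The complexity of an instance $Q$ is
$$H(Q)=\max_{2\le k\le K}\frac{S_k}{\Delta_k^2}.\tag{1}$$
This is the term $H_2^{\rm det}$ of Li and Cheung.

**Dynamics.** At time $t$ the agent chooses an arm $A(t)$ from past observations, possibly at random. It eventually stops and returns an arm $\psi$. It *fails* if $\psi$ is not the best arm.

**Objective.** A strategy is feasible for an integer capacity $C\ge1$ if, on every Bernoulli instance, it consumes at most $C$ with certainty. We study
$$P^*(K,C,H)=\inf_{\text{feasible strategies}}\ \sup_{Q\text{ Bernoulli},\ H(Q)\le H}\ \Pr\nolimits_Q(\text{fail}).$$
The strategy in the infimum may know $H$.

## 4 Algorithm

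UCB-SS converts consumption into discrete *strikes* and stops at the $C$-th strike. It stores the number $N_k$ and the average $\hat r_k$ of the retained rewards of each arm. It also stores a list $\mathcal M$ of the counts at which strikes occurred. The *clock* is $T=\max_kN_k$. Set $\eta=\lambda^{-1/4}$, $\beta=1+\eta$, $B=4(C+1)$, and
$$g(n)=\sqrt\lambda+\beta\ln\frac Tn+\beta\sum_{n'\in\mathcal M}\ln_+\frac{n'}n .\tag{2}$$

**Algorithm 1 (UCB-SS).**

1. Set all $N_k=0$, $\mathcal M=\emptyset$ and $I=0$. Draw $U$ uniformly from $(0,1)$.
2. While $|\mathcal M|<C$:
   - Pull an arm $k$ maximizing the index $\hat r_k+\sqrt{2g(N_k)/N_k}$, taken as $+\infty$ if $N_k=0$. Add its consumption to $I$.
   - If $I<U$, retain the reward and update $N_k$ and $\hat r_k$.
   - Otherwise declare a strike: discard the reward, append $N_k$ to $\mathcal M$, reset $I=0$, and draw a new $U$.
3. Return an arm maximizing $\hat r_k-\sqrt{B\ln(KT/N_k)/N_k}$, taken as $-\infty$ if $N_k=0$.

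Ties are broken by a fixed rule. The last term of (2) is the surcharge. A strike on a heavily sampled arm raises the confidence level of every less sampled arm.

**Claim.** *On a Bernoulli instance UCB-SS consumes exactly $C$ units. If all $D_k\in[0,1]$, it consumes less than $2C$.*

In the Bernoulli case, the strikes are exactly the consuming pulls. In the bounded case, each stretch of pulls ending in a strike consumes less than $U+1<2$. The algorithm stops almost surely because all $d_k>0$.

## 5 Performance Guarantees of UCB-SS

For $0=u_0\le u_1\le\dots\le u_C\le1$, let $\phi_i(u)=\sum_{j=0}^{i-1}(u_i-u_j)$, and define
$$\kappa_C=2^C\int_{0\le u_1\le\dots\le u_C\le1}\ \prod_{i=1}^C\phi_i(u)\,du .\tag{3}$$
Lemma 5 shows that $\kappa_C$ is the coefficient of $x^{2C}$ in $\sec^2x$.

**Theorem 1.** *On every instance $Q$, Bernoulli or not, UCB-SS satisfies*
$$\Pr(\mathrm{fail})\le(\kappa_C+o(1))\,\big(H(Q)\ln^2K\big)^C .$$

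The following heuristic explains the formula. Suppose the data suggest $\Delta_k^2\approx k/h$ and equal mean consumptions $H/h$. Separating the leading arms takes about $h$ pulls.

There is a competing explanation of the data, in which arm $k$ is the best arm and has been unlucky. The gaps are then larger, so the complexity bound allows the leaders to consume about $k$ times more often. Before sampling the leaders, the agent must exclude this explanation at error level $1/k$. That takes $2h(\ln k)/k$ pulls of arm $k$, and about $h\ln^2K$ pulls in total.

A strike on arm $j<k$ makes the competing explanation $k/j$ times more likely. It therefore forces another $2h\ln(k/j)/k$ pulls of arm $k$, which may strike in turn. With $u=\ln k/\ln K$, the integral (3) counts cascades of $C$ strikes.

The effect is much weaker when relative consumptions are known.

**Proposition 2.** *Suppose $Q$ is Bernoulli and the agent knows $(d_k)_{k\in[K]}$ up to a common factor. Then a feasible strategy has failure probability $O\big((H(Q)\ln K\ln\ln K)^C\big)$.*

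The proofs are in Appendices B.1 and B.2.

*Sketch proof of Theorem 1.*

**Step 1.** We bound the failure probability by a weighted sum over the possible strike locations. This removes the correlation between reward and consumption.

**Step 2.** We show that a failing run has few pulls of the best arm.

**Step 3.** When the best arm is never underestimated, the sum is bounded by a Riemann sum for (3).

**Step 4.** When it is underestimated, the surcharges make the required deviation rare enough to offset the extra weight.

## 6 Lower Bounds on the Failure Probability

### 6.1 Lower Bound for Bernoulli Consumption

Fix $0<H\le1/K$. Put $h=4K$, $d=H/h$, $M=\lceil\lambda\rceil$ and $\Gamma=\lambda^{4C+1}$. Call arms $1,\dots,M$ the *top arms*. The base mean rewards are $1/2$ for the top arms and $1/2-\sqrt{k/h}$ for each arm $k>M$.

We construct Bernoulli instances $Q^{(1)},\dots,Q^{(K)}$. Rewards are Gaussian with variance one and independent of consumption. In $Q^{(k)}$, only the reward of arm $k$ differs from its base value.

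- For $k\le M$, arm $k$ has mean reward $1/2+\sqrt{M/h}$. Every arm has mean consumption $d$.
- For $k>M$, arm $k$ has mean reward $1/2+\lambda^{-1}\sqrt{k/h}$. Arm $a$ has mean consumption $(d/\Gamma)\max\{1,k/a\}$.

Thus arm $k$ is best in $Q^{(k)}$. Unlike in the constructions of Li and Cheung, the consumption law varies across the instances. Proposition 2 shows that this is necessary.

**Theorem 3.** *All these instances satisfy $H(Q^{(k)})\le H$, and every feasible strategy has*
$$\max_{k\in[K]}\Pr\nolimits_{Q^{(k)}}(\psi\ne k)\ge(\kappa_C-o(1))(H\ln^2K)^C .$$
*Together with Theorem 1, this gives, uniformly over $0<H\le1/K$,*
$$P^*(K,C,H)=(\kappa_C+o(1))(H\ln^2K)^C.\tag{4}$$

The proof is in Appendix B.3.

*Sketch proof of Theorem 3.*

**Step 1.** We run the strategy in an auxiliary experiment. Consumption is planted at $C$ random pulls of non-top arms. In addition, a random pull of a top arm triggers the rapid loss of the remaining capacity.

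**Step 2.** If the strategy meets all planted pulls before the trigger, it runs out before it can separate the top arms. It then fails on some $Q^{(k)}$ with $k\le M$.

**Step 3.** If the planted pulls form a cascade, the strategy can rarely skip one of them. Otherwise it would fail too often on some $Q^{(k)}$ with $k>M$.

**Step 4.** The probability of a cascade gives (3).

### 6.2 Lower Bound for Unbounded Consumption

Now allow $L$ resources with arbitrary capacities $C_\ell>0$. Consumptions are nonnegative with finite positive means, and need not be bounded. No pull is then certain to be affordable. We therefore end the experiment at the first pull that brings some cumulative consumption to its capacity or beyond, and the agent must answer at that point.

Let $H_\ell(Q)$ be the quantity (1) for resource $\ell$, and let $\gamma(Q)=\min_\ell C_\ell/H_\ell(Q)$. This is Li and Cheung's $\gamma^{\rm det}$.

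**Theorem 4.** *Uniformly over $L$, the capacities and $\gamma\ge KL$, the minimax failure probability over instances with $\gamma(Q)\ge\gamma$ is*
$$(1+o(1))\,\frac{L\ln^2K}{\gamma}.$$

*Proof.* For the upper bound, run UCB-SS with one strike on the combined consumption $\sum_\ell D_{\ell,k}/C_\ell$. Since $U<1$, it stops no later than the experiment does, and it ignores the last reward. The sum of the $k$ largest coordinates is subadditive, so the combined instance has complexity at most $\sum_\ell H_\ell(Q)/C_\ell\le L/\gamma$. Apply Theorem 1 with $\kappa_1=1$.

For the lower bound, take the instances of Theorem 3 with $C=1$ and $H=L/\gamma$. Whenever the Bernoulli consumption equals one, choose $\ell$ uniformly and consume $C_\ell$ units of resource $\ell$. The resulting instances have $\gamma(Q)\ge\gamma$. Any strategy for them yields a feasible strategy for capacity one, so Theorem 3 applies. ∎

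## 7 Conclusion

Equation (4) shows how far a guarantee in terms of mean consumption can be improved when consumption is rare. Theorem 4 does the same for unbounded consumption, where the factor $L$ is also unavoidable.

Both results are asymptotic in $K$, and our error terms decay slowly. Equation (4) assumes a fixed capacity and $H\le1/K$. We have not determined the constant for larger $H$, for capacities growing with $K$, or for general consumption laws on $[0,1]$.

## A Auxiliary Results

**Lemma 5.** *The series $G(x)=1+\sum_{C\ge1}\kappa_Cx^{2C}$ equals $\sec^2x$.*

*Proof.* By scaling and symmetry, with $u_0=0$,
$$\kappa_Cx^{2C}=\frac1{C!}\int_{[0,x]^C}\prod_{i=1}^C\sum_{j=0}^C2(u_i-u_j)_+\,du .$$
Expand the product. In each nonzero term, every $i$ chooses a parent $j$ with $u_j<u_i$. The terms are therefore labelled trees rooted at $0$, with edge weights $2(u_i-u_j)_+$.

Deleting the root leaves a set of subtrees. The descendants of a vertex at position $u$ have generating series $G(x-u)$. The exponential formula for labelled sets (Flajolet and Sedgewick, 2009, Chapter II) gives the formal identity
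$$G(x)=\exp\int_0^x2u\,G(x-u)\,du .$$
Hence $(\ln G)''=2G$, with $G(0)=1$ and $G'(0)=0$. These conditions determine the coefficients recursively, and $\sec^2x$ satisfies them. ∎

**Lemma 6.** *With $H=H(Q)$:*

- *(a) $\sum_{k:\Delta_k^2\le y}d_k\le Hy$ for all $y>0$.*
- *(b) $d_1\le H\Delta^2$ and $S_K\le H\min\{1,K\Delta^2\}$.*
- *(c) $\sum_kd_k/\Delta_k^2\le H(1+\lambda)$.*

*Proof.* We have $S_k\le H\Delta_k^2$ for every $k\ge1$. This gives (a), and also (b) because $\Delta_K\le1$ and $S_K\le KS_1$. The $k$-th largest mean consumption is at most $S_k/k$. By rearrangement, the sum in (c) is at most $\sum_kS_k/(k\Delta_k^2)\le H\sum_k1/k$. ∎

We also use two standard consequences of Ville's inequality. If $Y_n$ is a random walk with centered 1-sub-Gaussian steps, then for $N,x>0$,
$$\Pr\Big(\max_{n\le N}Y_n\ge x\Big)\le e^{-x^2/(2N)},\qquad \Pr(\exists n\ge N:Y_n\ge nx)\le e^{-Nx^2/2}.\tag{5}$$

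## B Proofs

### B.1 Proof of Theorem 1

Write $H=H(Q)$, $n_+=64B\lambda/\Delta^2$ and $n_-=n_+/K$.

**Step 1: a sum over strike locations.** Draw an independent table of rewards $X_{k,n}\sim R_k$. Let $\hat r_{k,n}$ be the average of the first $n$ entries of row $k$.

For times $t_1<\dots<t_C$, define a *virtual run* by imposing strikes at exactly these times and reading the retained rewards from the table. Its *weight* is $\prod_id_{A(t_i)}$. We claim that
$$\Pr(\text{fail})\le\mathbb E[\text{total weight of the failing virtual runs}].\tag{6}$$

To see this, fix the times and impose strikes there, while drawing full outcomes $(R(t),D(t))$ from the arms. The true run has these strike times exactly when, for each $i$, its $i$-th threshold lies in a particular interval of length $D(t_i)$. In that case the two runs coincide. Given the outcomes, this has probability at most $\prod_iD(t_i)$.

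The imposed run never uses the outcomes at the times $t_i$. Given the other outcomes, the $D(t_i)$ are therefore independent with means $d_{A(t_i)}$. Taking expectations and summing over the times proves (6).

From now on, all runs are virtual. A strike on arm $k$ when $N_k=n$ occupies the *cell* $(k,n)$, which has weight $d_k$. Given the table, the multiset of occupied cells determines the run. Indeed, a cell is struck on each visit until its multiplicity is used up, and is never visited again after a reward is retained there. In particular, if the $i$-th strike is confined to a set of cells of weight $w_i$, the runs have total weight at most $\prod_iw_i$.

**Step 2: the structure of failing runs.** For $j\ge0$, let $\mathcal E_j$ be the event that
$$|\hat r_{k,n}-r_k|\le\sqrt{B\ln(K2^j/n)/n}+\Delta/4\quad\text{for all }k\text{ and }1\le n<2^{j+1}.$$
Applying (5) on each range $2^i\le n<2^{i+1}$ gives
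$$\Pr(\mathcal E_j^c)\le2K\sum_{i=0}^j(K2^{j-i-1})^{-(C+1)}e^{-2^i\Delta^2/64}.$$

Let $T_f$ be the final clock. Call a run *accurate* if $T_f\ge1$ and $\mathcal E_{\lfloor\log_2T_f\rfloor}$ holds. By Lemma 6(b), the runs with $T_f=0$ weigh at most $H^C$, and those with $T_f<2^{j+1}$ weigh at most $(2^{j+1}KH\Delta^2)^C$. The inaccurate runs thus have expected weight at most
$$H^C+O(H^C)\sum_{i\ge0}(2^i\Delta^2)^Ce^{-2^i\Delta^2/64}\sum_{j\ge i}2^{i-j}=O(H^C).$$

It remains to consider accurate failing runs. Comparing the final scores of arm 1 and the returned arm shows that the final count $N_1$ is zero or satisfies
$$N_1\Delta^2\le16B\ln(KT_f/N_1).\tag{7}$$

Call a step *hidden* if $T\ge n_-$ and the index of arm 1 is below $r_1-\eta\Delta$. Put $V_m=\frac m2(r_1-\hat r_{1,m})_+^2$. At a hidden step with $N_1=m$,
$$V_m>g(m)+m\eta^2\Delta^2/2.\tag{8}$$
Call $m\ge1$ *bad* if $V_m>\sqrt\lambda+\ln_+(n_-/m)+m\eta^2\Delta^2/2$. By (8), $N_1$ is bad at every hidden step. Define
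$$V=\sup\Big\{\sum_{j=1}^sV_{m_j}:\ 0\le s\le C,\ \text{all }m_j\text{ bad},\ m_{j+1}\ge\lambda m_j\Big\},\qquad\Lambda=\lambda+V .$$
The variable $V$ depends only on row 1 of the table. Either $V=0$ or $V>\sqrt\lambda$.

**Lemma 7.** *For $v\ge\sqrt\lambda$, we have $\Pr(V>v)\le(\lambda+v)^{O(1)}e^{-(1-\eta/4)v}$.*

*Proof.* Let $Y_m=m(r_1-\hat r_{1,m})$ and $\theta=1+\eta^2$. Split the positive integers into blocks $(b/\theta,b]$ with $b\in\{1,\theta,\theta^2,\dots\}$. By (5), a given block contains an $m$ with $V_m>x$ with probability at most $e^{-x/\theta}$.

A bad $m$ in the block ending at $b$ has $V_m>\ln_+(n_-/b)+b\eta^2\Delta^2/(2\theta)$. Consider the blocks with $b<n_-e^{-v}$ or $b>2\theta v/(\eta\Delta)^2$. Summing geometric series, one of them contains a bad integer with probability $O(\eta^{-2}e^{-v/\theta})$. There are $O(\eta^{-2}(\lambda+v))$ other blocks.

Fix $s\le C$ of the other blocks, with endpoints satisfying $b_{j+1}\ge\lambda b_j/\theta$. Put $b_0=0$ and
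$$\xi_j=b_j^{-1/2}\max_{\lfloor b_{j-1}\rfloor\le m\le b_j}\big(Y_m-Y_{\lfloor b_{j-1}\rfloor}\big).$$
These variables are independent. By (5), each $\xi_j^2/2$ is stochastically dominated by a standard exponential variable. For $m_j$ in the $j$-th block,
$$\sqrt{2V_{m_j}}\le\sqrt\theta\sum_{i\le j}(\theta/\lambda)^{(j-i)/2}\xi_i .$$
Young's convolution inequality gives $\sum_jV_{m_j}\le\theta'\sum_j\xi_j^2/2$, where $\theta'=\theta(1-\sqrt{\theta/\lambda})^{-2}=1+O(\eta^2)$. The right side exceeds $v$ with probability at most $(1+v)^Ce^{-v/\theta'}$. Take a union bound over the choices of blocks, and use $1/\theta\ge1/\theta'\ge1-\eta/4$. ∎

**Lemma 8.** *Every accurate failing run has $\ln(T_f/n_-)\le O(\Lambda)$ and $N_1=O(\Lambda/\Delta^2)$. If $V=0$, it has $T_f\le n_+$.*

*Proof.* Suppose $T_f>n_+$. Consider the step at which the clock rose from $n=T_f-1$ to $T_f$, and let $k$ be the arm pulled. If $k=1$, then $N_1=T_f$ at the end, contradicting (7). So $k\ne1$.

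At that step $g(n)=\sqrt\lambda$. By accuracy, the index of arm $k$ is at most
$$r_k+\Delta/4+\sqrt{B\ln(2K)/n}+\sqrt{2\sqrt\lambda/n}\le r_1-\Delta/2 .$$
The step is therefore hidden, and $V>0$. For the count $m$ of arm 1 at that step, (8) gives $n\le me^V$ and $m\le2V/(\eta\Delta)^2$. Hence $\ln(T_f/n_-)\le O(\Lambda)$. This bound is immediate when $T_f\le n_+$.

Finally, either $N_1\le n_-$, or (7) gives $N_1\Delta^2\le16B(\lambda+\ln(T_f/n_-))$. ∎

For $k\ge2$, let $\zeta_k$ be the last $n$ with $\hat r_{k,n}>r_k+\eta\Delta_k$, or zero if there is none. Let $Z=\sum_{k\ge2}d_k\zeta_k$, which is independent of $V$. By (5), the $L^C$ norm of $\zeta_k$ is $O((\eta\Delta_k)^{-2})$. Lemma 6(c) then gives $\|Z\|_C=O(H\lambda^{3/2})$.

Call a strike at $(k,n)$ *minor* if $k=1$, $n\le n_-$ or $n\le\zeta_k$. Call it *major* otherwise. By Lemmas 6(b) and 8, the minor strikes of all accurate failing runs lie in one set of cells of weight $Z+O(H\Lambda)$.

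At a major strike, Lemma 8 gives $g(n)=O(\Lambda)$. Also, the index of arm 1 is at most that of arm $k$, which is at most $r_k+\eta\Delta_k+\sqrt{2g(n)/n}$. If the step is not hidden, it follows that
$$(1-2\eta)^2\Delta_k^2\le2g(n)/n.\tag{9}$$
If it is hidden and $N_1=m$, it follows that
$$(1-\eta)\Delta_k\le\sqrt{2g(n)/n}+\sqrt{2V/m}.\tag{10}$$
We will use the fact, from Lemma 6(c), that the cells with $n\ge1$ and $n\Delta_k^2\le y$ weigh at most $yH(1+\lambda)$.

**Step 3: the case $V=0$.** No step is hidden, and $\Lambda=\lambda$. By (9), the major strikes lie in a set of weight $O(H\lambda^2)$. The runs with at least one minor strike weigh at most
$$C\,(Z+O(H\lambda))\,(Z+O(H\lambda^2))^{C-1}.$$
By Hölder's inequality, this has expectation $O(H^C\lambda^{2C-1/2})$.

For a run with only major strikes, sort their counts as $n_0:=n_+\ge n_1\ge\dots\ge n_C>n_-$. Whatever their order in time, the value of $g(n_i)$ at the corresponding strike is at most
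$$g_i=\sqrt\lambda+\beta\sum_{j=0}^{i-1}\ln(n_j/n_i).$$
The multiset of cells determines the run. By (9) and Lemma 6(a), these runs weigh at most
$$\Big(\frac{2H}{(1-2\eta)^2}\Big)^C\sum_{n_+\ge n_1\ge\dots\ge n_C>n_-}\ \prod_{i=1}^C\frac{g_i}{n_i}.\tag{11}$$

Put $u_i=\lambda^{-1}\ln(n_+/n_i)\in[0,1]$. Then $g_i=\lambda(\phi_i(u)+o(1))$ uniformly. Place mass $1/(\lambda n)$ at the point $\lambda^{-1}\ln(n_+/n)$ for each integer $n\in(n_-,n_+]$. Every interval receives mass at most its length plus $1/\lambda$.

Now cover the simplex in (3) by grid cubes of side $1/\lceil\sqrt\lambda\rceil$. Each cube has product mass at most $1+o(1)$ times its volume. The integrand is bounded and Lipschitz, and the boundary cubes have total volume $o(1)$. Hence (11) is at most $(\kappa_C+o(1))(H\lambda^2)^C$.

**Step 4: the case $V>0$.** List the strikes $(k_i,n_i)$ in order of time, and let $m_i$ be the count of arm 1 at strike $i$. Put $x_i=\ln_+(n_i/m_i)$ if strike $i$ is major and hidden, and $x_i=0$ otherwise. By (9) and (10), every major strike has $n_i\Delta_{k_i}^2=O(\Lambda e^{x_i})$. We claim that
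$$\sum_ix_i\le(V-\sqrt\lambda)/\beta+C^2\ln\lambda.\tag{12}$$

This is clear if no strike is both major and hidden. Otherwise, the counts $m_i$ of such strikes form a nondecreasing sequence. Cut it into groups wherever it grows by a factor of at least $\lambda$.

Let $l$ be the last member of a group. Then $m_l\le\lambda^Cm_i$ for every member $i$. At strike $l$, the list $\mathcal M$ contains the $n_i$ of all earlier members, and $T\ge\max\{n_l,m_l\}$. So (8) yields
$$V_{m_l}>\sqrt\lambda+\beta\sum_{i\in\text{group}}\ln_+\frac{n_i}{m_l}\ge\sqrt\lambda+\beta\sum_{i\in\text{group}}(x_i-C\ln\lambda).$$
The counts $m_l$ of different groups are bad and separated by factors of at least $\lambda$. Summing over the groups proves (12).

There are $\Lambda^{O(1)}$ possible vectors $(\lceil x_i\rceil)_{i\le C}$. For each of them, strike $i$ lies in a set of weight $(Z+O(H\Lambda^2))e^{\lceil x_i\rceil}$. By (12), the accurate failing runs weigh at most $\Lambda^{O(1)}(Z+H)^Ce^{(V-\sqrt\lambda)/\beta}$.

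Use the independence of $Z$ and $V$, Lemma 7, and $1/2\le1/\beta\le1-\eta/2$. The expected weight on $\{V>0\}$ is at most
$$H^Ce^{-\sqrt\lambda/2}\sum_{v\in\sqrt\lambda+\{0,1,\dots\}}(\lambda+v)^{O(1)}e^{-\eta v/4}\le H^C\lambda^{O(1)}e^{-\sqrt\lambda/2}=o(H^C).$$
Adding the contributions of Steps 2–4 in (6) proves the theorem. ∎

### B.2 Proof of Proposition 2

Discard and repeat every consuming pull, and stop at the $C$-th one. In epochs $s=0,1,\dots$, run successive halving with fresh samples in every phase. A phase with $k$ survivors takes $n=\lceil2^sS_K/S_k\rceil$ samples of each and keeps the best $\lceil k/2\rceil$. This rule needs only the ratios of the $d_k$. Return the winner of the last completed epoch, or any arm if there is none.

Write $H=H(Q)$ and $z_s=2^sS_K/H$, so that $z_0\le1$. We use the counting argument of Karnin et al. (2013). Let $j=\lceil k/4\rceil+1$. If a phase eliminates arm 1, then at least $k/4$ survivors of rank at least $j$ match or beat its average.

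Each does so with probability at most $e^{-n\Delta_j^2/4}\le e^{-z_s/16}$, because $\Delta_j^2\ge S_j/H\ge S_k/(4H)$. By Markov's inequality and a union bound over the phases, epoch $s$ errs with probability $O(\lambda e^{-z_s/16})$.

The bound (6) applies to this strategy with the same proof. The cells used through epoch $s$ weigh $O(\lambda Hz_s)$. A failure during epoch $s\ge1$ requires an error in epoch $s-1$. The failure probability is therefore at most
$$O\big((\lambda H)^C\big)\Big(z_0^C+\sum_{s\ge1}z_s^C\min\{1,\lambda e^{-z_s/32}\}\Big)=O\big((H\lambda\ln\lambda)^C\big).\qquad∎$$

### B.3 Proof of Theorem 3

We first check the complexities. For $k\le M$, the arm of rank $j\ge2$ in $Q^{(k)}$ has squared gap at least $j/h$, and $S_j=jd$. For $k>M$, its squared gap is at least $\max\{j,k\}/(h\lambda^2)$, and $S_j\le(d/\Gamma)(j+k(1+\lambda))$. In both cases $H(Q^{(k)})\le H$.

Fix a feasible strategy, and let $p$ be its largest failure probability on these instances. We may assume $p\le\kappa_C(H\lambda^2)^C$. We may also assume that it stops exactly at the $C$-th consuming pull. If it would stop earlier, let it keep pulling arm 1 and return the same answer.

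**Step 1: the auxiliary experiment.** In this proof, the cell $(k,n)$ means the $n$-th pull of arm $k$. Let
$$\mathcal X=\{(k,n):M<k\le K,\ 1\le n\le2Ch\lambda/k\},\qquad t_0=\lceil h/\lambda^2\rceil,\qquad t_1=\lceil h\lambda^{4C}\rceil .$$
Then $|\mathcal X|=(2C+o(1))h\lambda^2$. Independently and uniformly, draw cells $c_1,\dots,c_C\in\mathcal X$, integers $J,s_1,\dots,s_{C-1}\in[t_0]$, and $J'\in[t_1]$.

The *trigger* time $\rho$ is the earlier of time $J'$ and the time of the $J$-th pull among the top arms. Before $\rho$, a pull consumes a unit exactly when it is one of the $c_i$. From $\rho$ on, the consuming pulls are those at times $\rho,\ \rho+s_1,\ \rho+s_1+s_2,\dots$. Exactly one of three events occurs:

- $E_1$: the run ends before the trigger.
- $E_2$: the trigger occurs at time $J'$.
- $E_3$: the trigger occurs before time $J'$, and hence on a top arm.

Let $\tilde P_k$ be the law of this experiment with the rewards of $Q^{(k)}$, and $\tilde P_0$ its law with the base rewards.

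Fix a trajectory, consisting of arms, rewards, consumptions and an answer. For $r\in\{1,2,3\}$, let $q_r$ be the probability that the auxiliary variables produce its consumptions along its arms, and that $E_r$ occurs. Then $q_r\le\bar q_r$, where
$$\bar q_1=C!/|\mathcal X|^C,\qquad\bar q_2=C/(t_0^{C-1}t_1),\qquad\bar q_3=C/t_0^C .$$

For $q_1$, the consuming pulls must be the $c_i$ in some order. For the other two bounds, suppose the trigger is consuming pull number $j+1$. The first $j$ consuming pulls must be among the $c_i$, which has probability at most $(C/|\mathcal X|)^j\le t_0^{-j}$. The trajectory also fixes $s_1,\dots,s_{C-1-j}$, together with $J'$ on $E_2$ or $J$ on $E_3$. Sum over $0\le j<C$.

An auxiliary run has at most $t_1+Ct_0\le2h\lambda^{4C}$ pulls. Since $H\le1/K$, all mean consumptions in our instances are at most $1/(h\Gamma)$. In the likelihood of such a trajectory under $Q^{(k)}$, the factors from non-consuming pulls therefore multiply to $1-o(1)$. The factors from the strategy and the rewards are the same as under $\tilde P_k$.

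Consequently, let $F\subseteq E_r\cap\{\psi\ne k\}$ be an event on which the $Q^{(k)}$-means of the $C$ consuming pulls have product at least $w$. Then
$$p\ge(1-o(1))\,\frac{w}{\bar q_r}\,\tilde P_k(F).\tag{13}$$
For $r=3$, the same argument applies when one of the cells $c_i$ is omitted from the experiment.

**Step 2: the instances with $k\le M$.** The top arms are pulled at most $Ct_0$ times. So for $k\le M$, the Kullback–Leibler divergence between $\tilde P_0$ and $\tilde P_k$ is at most $Ct_0M/(2h)=o(1)$.

Choose $k\le M$ with $\tilde P_0(\psi=k)\le1/M$. Pinsker's inequality gives $\tilde P_k(E_r,\ \psi\ne k)\ge\tilde P_0(E_r)-o(1)$. Apply (13) with $w=d^C$. For $r=1$ we get
$$p\ge\frac{(2C)^C}{C!}\big(\tilde P_0(E_1)-o(1)\big)(H\lambda^2)^C.\tag{14}$$
For $r=2$ we have $w/\bar q_2\ge H^C\lambda^{2C+2}/C$. Our assumption on $p$ then forces $\tilde P_0(E_2)=o(1)$.

**Step 3: the instances with $k>M$.** Give the cell $(k,n)$ the coordinates $u=(\ln k)/\lambda$ and $y=nk/(2h\lambda)$. Write $(u_i,y_i)$ for the coordinates of $c_i$. Fix $\epsilon>0$; the $o(1)$ terms below may depend on it.

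Say that the cells form a *cascade* if their arms are distinct and
$$y_i+\epsilon\le u_i+\sum_{j=1}^C(u_i-u_j)_+\quad\text{for every }i\in[C].$$
We show that $\tilde P_0(E_3\cap\text{cascade})=o(1)$.

On this event, some planted cell is not pulled before the trigger. Let $c_i=(k,n)$ be such a cell with the smallest arm label, and put $y=y_i$. Every planted cell on an arm with a smaller label has consumed a unit. The trigger consumes another unit on an arm with label at most $M$. The arms $a_1,\dots,a_C$ of the consuming pulls therefore satisfy
$$\prod_{j=1}^C\max\{1,k/a_j\}\ge K^{y+\epsilon}/M.\tag{15}$$

Moreover, the run coincides with the *reduced run*, which omits $c_i$ and keeps all other randomness. The reduced run is independent of $c_i$. So it pulls $c_i$ at or after the trigger with probability at most $Ct_0/|\mathcal X|=o(1)$. It returns the arm of $c_i$ with probability at most $2Ch\lambda/(M|\mathcal X|)=o(1)$.

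Write $\tilde P^-_0$ and $\tilde P^-_k$ for the laws of the reduced run. For a fixed cell $(k,n)\in\mathcal X$ with second coordinate $y$, let
$$F=E_3\cap\{(15)\text{ holds}\}\cap\{\text{arm }k\text{ is pulled fewer than }n\text{ times}\}\cap\{\psi\ne k\}.$$
By a union bound over $i\in[C]$, it suffices to prove that $\tilde P_0^-(F)=o(1)$ uniformly over $(k,n)\in\mathcal X$.

Apply (13) with $w=(d/\Gamma)^CK^{y+\epsilon}/M$. Since $dt_0\ge H/\lambda^2$ and $p=O((H\lambda^2)^C)$,
$$\tilde P^-_k(F)\le\lambda^{O(1)}K^{-y-\epsilon}.$$

The two reduced experiments differ only in the mean reward of arm $k$, by $\delta=(1+1/\lambda)\sqrt{k/h}$. After $j$ pulls of this arm, the log-likelihood ratio of $\tilde P^-_0$ to $\tilde P^-_k$ is $j\delta^2/2+\delta Y_j$. Here $Y$ is a standard Gaussian random walk under $\tilde P^-_0$.

We have $n\delta^2/2=(1+1/\lambda)^2y\lambda\le y\lambda+3C$, as $y\le C$. By (5), $\max_{j\le n}\delta Y_j\le\epsilon\lambda/2$ except with probability $o(1)$. Hence
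$$\tilde P_0^-(F)\le o(1)+e^{3C}K^{y+\epsilon/2}\,\tilde P^-_k(F)=o(1).$$

**Step 4: counting cascades.** Steps 2 and 3 give $\tilde P_0(E_1)\ge\Pr(\text{cascade})-o(1)$.

Arm $k>M$ has $\lfloor2Ch\lambda/k\rfloor\ge\lfloor8C\lambda\rfloor$ cells in $\mathcal X$. The coordinates of a uniform cell therefore converge in law to the uniform distribution on $[0,1]\times[0,C]$. The boundary of the cascade region has measure zero, and $\phi_i\le C$. Ordering the $u_i$ gives
$$\Pr(\text{cascade})\to\frac{C!}{C^C}\int_{0\le u_1\le\dots\le u_C\le1}\prod_{i=1}^C(\phi_i(u)-\epsilon)_+\,du .$$
Substitute this into (14). Letting $K\to\infty$ and then $\epsilon\to0$ yields $p\ge(\kappa_C-o(1))(H\lambda^2)^C$. Every estimate was uniform over the strategy and over $H\le1/K$. ∎
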